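# Worst-Case Label Noise in Adversarial Training: A Square-Root Law at Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much label noise adversarial training can create at equilibrium. We consider $K$ classes with $L$-Lipschitz true probabilities, perturbation radius $\varepsilon$, data quality $q$, and an unrestricted classifier trained on the population cross-entropy. In every dimension and norm, the mismatch between the assigned and true label distributions at equilibrium is at most $\sqrt{K(1-q)L\varepsilon/\pi}+4KL\varepsilon$. As $L\varepsilon\to0$, an explicit example attains the leading term for $K=2$, and at least half of it for every $K$. The worst case is thus the square root of the order $\varepsilon(1-q)$ in the lower bound of Dong, Liu and Shang (2022). The same example attains three non-asymptotic bounds with equality. On it, no rule that uses only the trained classifier's output and the inherited label reduces the leading term. We also show that the linear-in-$\varepsilon$ approximation guarantee stated in that work is false, and we prove a finite-sample replacement for the adversarial training examples.

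## 1 Introduction

Adversarial training (Madry et al., 2018) fits a classifier to perturbed inputs that keep their original labels. Dong, Liu and Shang (2022), cited below as DLS, observed that these labels need not follow the true label distribution of the perturbed inputs. Under curvature assumptions, they state a lower bound of order $\varepsilon(1-q)$ on the resulting label noise. They also state that a Lipschitz adversarially trained classifier recovers the true label distribution up to $O(\varepsilon)$ and a sampling error. This motivates their remedy, which calibrates that classifier and uses it as a teacher.

In this paper we ask how far this analysis can be pushed. The linear order may seem final, since a perturbation of size $\varepsilon$ moves an $L$-Lipschitz probability by at most $L\varepsilon$. However, the attack sees the label, so it also decides which labels arrive at which point. This second effect can be much larger than the first.

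We find its worst-case size when the classifier and the attack are best responses to each other. The extremal example is a vote. The input records the tally of $n$ independent votes, and the label is the first vote. One vote changes the true probabilities by only $1/n$, so an attack with $L\varepsilon$ of order $1/n$ can delete it. The remaining tally is independent of the label, and the trained classifier predicts the class prior. The true label distribution, meanwhile, fluctuates around that prior by order $1/\sqrt n$.

Our contributions are as follows. The first two concern population cross-entropy training over all measurable classifiers.

1. For every Lipschitz true label distribution, we bound the equilibrium label noise and the teacher's error by comparing them with such a vote (Section 4).
2. We show that these bounds are attained, and that calibration cannot reduce the leading term in the worst case. A single distribution on the line exhibits the order $\sqrt\varepsilon$ at all small radii (Section 5).
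3. We give a counterexample to the approximation lemma of DLS, and a valid bound for finite training sets (Section 6).

## 2 Related Work

**Labels of adversarial examples.** Self-distillation reduces robust overfitting in practice (Chen et al., 2021; DLS; Wu et al., 2024). Kurakin et al. (2017) noticed that an attack can leak the label into the input. Pang et al. (2022) showed that adversarial training generally does not recover the true label distribution. Our example shares an idea with that of Tsipras et al. (2019), in which an attack cancels many weakly predictive features.

**Optimal robust classifiers.** Bhagoji et al. (2021) computed optimal adversarial cross-entropy classifiers for two classes with discrete or Gaussian data. Frank and Niles-Weed (2024) proved existence and minimax theorems for binary surrogate losses. García Trillos and García Trillos (2025) proved multiclass duality. Lemma 3.1 below is a version of these results, included for completeness.

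**Distance from the Bayes classifier.** Square-root rates have appeared for binary classification with the 0–1 loss. For non-degenerate densities and a Lipschitz Bayes boundary, Morris, Murray and Stinson (2026) bound the local Hausdorff distance between the robust and Bayes classifiers by $O(\sqrt\varepsilon)$.

The closest result is due to Zhang, Peng and Yang (2026), who find the worst-case order of the gap between the optimal adversarial error and the Bayes error. For Lipschitz class probabilities, a density bounded above and below, and margin exponent $0<\alpha<1$, this order is $\varepsilon^{(1+\alpha)/2}$.

Our results concern predicted probabilities and label noise, allow any number of classes and any input distribution, and identify constants. They also give the exact leading constant of that gap when no margin or density condition is imposed (Corollary 5.3).

**Proof technique.** We use Stein's method (Stein, 1972), including its binomial form (Ehm, 1991) and its application to concentration (Chatterjee, 2007). The new step is to derive a one-sided Stein relation from the equilibrium conditions.

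## 3 Preliminaries

**Data.** Let $\mathcal X\subseteq\mathbb R^d$ be closed, fix a norm, and write $B(x)=\{z\in\mathcal X:\|z-x\|\le\varepsilon\}$. Let $\Delta_K$ be the probability simplex, with $\|u-v\|_{\rm TV}=\frac12\|u-v\|_1$. The true label distribution is a map $\eta:\mathcal X\to\Delta_K$. A clean example $(X,Y)$ satisfies $P(Y=k\mid X)=\eta_k(X)$.

**Assumption 3.1.** Each $\eta_k$ is $L$-Lipschitz. The number $h\in(0,2L\varepsilon]$ satisfies $|\eta_k(x)-\eta_k(\bar x)|\le h$ for all $k$ and all $x,\bar x$ in the support of $X$ with $\|x-\bar x\|\le2\varepsilon$.

One can always take $h=2L\varepsilon$.

**Definition 3.1 (Data quality).** Following DLS, let $q=\mathbb E\,\eta_Y(X)$. Put $g_k=\mathbb E[\eta_k(X)(1-\eta_k(X))]$, so that $\sum_kg_k=1-q$. Our leading term is
$$
\Lambda:=\sqrt{\frac h{2\pi}}\sum_{k=1}^K\sqrt{g_k}\ \le\ \sqrt{\frac{K(1-q)L\varepsilon}{\pi}}. \tag{1}
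$$

**Assigned labels.** An *attack* is a random input $X'$, jointly distributed with $(X,Y)$, such that $X'\in B(X)$ almost surely. It inherits the label $Y$, so its assigned label distribution is $\tilde\eta_k(z)=P(Y=k\mid X'=z)$.

**Definition 3.2 (Label noise).** The label noise of an attack is
$$\nu(X')=\mathbb E\|\tilde\eta(X')-\eta(X')\|_{\rm TV}.$$

This is the mismatch in Lemma 4.2 of DLS. By maximal coupling, it is the smallest possible probability that $Y$ differs from a true label of $X'$.

DLS identify $\tilde\eta(X')$ with $\eta(X)$, which would give $\nu\le KL\varepsilon/2$. That bound does hold for attacks that ignore the label, since then $\tilde\eta(X')=\mathbb E[\eta(X)\mid X']$. It fails in general. If $\eta\equiv(\frac12,\frac12)$ and the attack sends the two classes to disjoint sets, then $\nu=\frac12$ however small $\varepsilon$ is.

**Adversarial training.** A classifier is a Borel map $f:\mathcal X\to\Delta_K$. Put
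$$
m_k(x)=\inf_{z\in B(x)}f_k(z),\qquad R(f)=\mathbb E[-\log m_Y(X)],\qquad R^*=\inf_fR(f).
$$
The functions $m_k$ are universally measurable. A *minimizer* is a classifier with $R(f)=R^*$.

**Definition 3.3 (Equilibrium).** A pair $(f,X')$ is an equilibrium if, almost surely,
$$
\text{(E1)}\quad f_Y(X')=m_Y(X),\qquad\qquad\text{(E2)}\quad f(X')=\tilde\eta(X').
$$

Condition (E1) says that the attack maximizes the loss of $f$. Condition (E2) says that $f$ minimizes the loss on the attacked data.

**Lemma 3.1.** *For every distribution of $(X,Y)$, a minimizer exists. A classifier is a minimizer if and only if it belongs to an equilibrium.*

By (E2), the teacher outputs the assigned label distribution on its own adversarial examples. Its error on those examples therefore equals the label noise.

## 4 Label noise at equilibrium is at most of square-root order

We first compare an arbitrary equilibrium with a vote, and then bound the error in total variation. Assumption 3.1 holds throughout this section. Proofs are in Appendix A.

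### 4.1 Comparison with a vote

Fix an equilibrium $(f,X')$ and a class $k$, and write
$$
a=\eta_k(X),\qquad b=f_k(X'),\qquad I=\mathbf 1\{Y=k\}.
$$

**Lemma 4.1.** *Let $\phi:[0,1]^2\to\mathbb R$ be bounded, Borel, and nonincreasing in its second argument. With $\mu_i=\mathbb E[\phi(a,b)\mid X',I=i]$,*
$$
\mathbb E[(a-b)\phi(a,b)]\le\mathbb E[(I-b)\phi(a,b)]=\mathbb E[b(1-b)(\mu_1-\mu_0)]. \tag{2}
$$
*Moreover, given $X'$, the variable $a$ lies in an interval of length at most $h$.*

The same relation holds with equality when $a$ is the mean of $1/h$ independent Bernoulli($b$) variables and $I$ is the first of them. This suggests the following bounds.

**Theorem 4.2.** *Every equilibrium satisfies:*

1. *With $\chi^2(u\|v)=\sum_ku_k^2/v_k-1$ and $0/0=0$,*
$$\mathbb E\sup_{z\in B(X)}\chi^2\big(\eta(X)\,\|\,f(z)\big)\le KL\varepsilon.$$
2. *If $h\le\frac12$, then*
$$\mathbb E\|\eta(X)-f(X')\|_2^2\le\frac h{1-h}(1-q).$$
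3. *For every class and every $\theta\in\mathbb R$,*
$$\mathbb E\,\frac{e^{\theta a/h}}{(1-b+be^\theta)^{1/h}}\le1.$$

*In particular, $P(|\eta_k(X)-f_k(X')|\ge s)\le2e^{-s^2/(L\varepsilon)}$ for all $s>0$.*

Part 2 shows where the product $\varepsilon(1-q)$ of DLS belongs in the worst case: it controls the *squared* error.

### 4.2 The error in total variation

The next result covers every point of the perturbation ball, and it allows imperfect training.

**Theorem 4.3.** *Every classifier $f$ satisfies*
$$
\mathbb E\sup_{z\in B(X)}\|f(z)-\eta(z)\|_{\rm TV}\le\Lambda+4KL\varepsilon+\sqrt{\frac{R(f)-R^*}2}.
$$
*In particular, every equilibrium has $\nu(X')\le\Lambda+4KL\varepsilon$.*

No smoothness of $f$ is required, and the dimension does not appear.

## 5 The square root is attained and survives calibration

### 5.1 An extremal distribution

**Example 5.1 (Vote).** Fix $\varepsilon>0$, an integer $n\ge2$, and $p\in\Delta_K$ with positive entries. Equip $\mathbb R^K$ with any permutation-invariant norm.

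Let $u_k=e_k-\mathbf 1/K$, and let $v_1$ maximize $\langle u_1,v\rangle$ over $\|v\|\le\varepsilon$. Averaging over the permutations that fix the first coordinate, we may take $v_1=\alpha e_1-\beta\mathbf 1$ with $\alpha>0$. Set $v_k=\alpha e_k-\beta\mathbf 1$. For the $\ell_\infty$ norm, $\alpha=2\varepsilon$ and $\beta=\varepsilon$.

Draw $Y_1,\dots,Y_n$ independently from $p$, let $W=\sum_ie_{Y_i}$, and define
$$
X=\alpha W,\qquad Y=Y_1,\qquad\eta_k(x)=\frac1K+\frac{\langle u_k,x\rangle}{\alpha n},\qquad\mathcal X=\{x:\eta(x)\in\Delta_K\}.
$$
Then $\eta(X)=W/n$ is the conditional law of $Y$. The attack $X-v_Y$ deletes the first vote.

**Rectified labels.** A *rectification rule* is a Borel map $\Phi:\Delta_K\times[K]\to\Delta_K$, applied to the teacher's output and the inherited label. Temperature scaling followed by interpolation, as in DLS, is one such rule. We allow $\Phi$ to be chosen with full knowledge of the distribution.

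**Theorem 5.1.** *Example 5.1 satisfies Assumption 3.1 with $L\varepsilon=(1-1/K)/n$ and $h=1/n$. Moreover:*

1. *Every equilibrium attains equality in all three numbered parts of Theorem 4.2.*
2. *For every minimizer $f$, every attack $Z$, and every rectification rule $\Phi$,*
$$
\mathbb E\|\Phi(f(Z),Y)-\eta(Z)\|_{\rm TV}\ge\Lambda-\tfrac32KL\varepsilon-\sum_k(1-p_k)^n. \tag{3}
$$
3. *If $(f,Z)$ is an equilibrium, the last sum can be omitted, and the bound also holds with $\Phi(f(Z),Y)$ replaced by its conditional mean given $Z$. In particular, $\nu(Z)\ge\Lambda-\frac32KL\varepsilon$.*

For fixed $p$, the term $\Lambda$ has order $n^{-1/2}$ and the other terms are $O(1/n)$. The constant in $\Lambda$ is therefore optimal for every $K$ and every positive class prior, even after rectification.

**Corollary 5.2 (Worst-case label noise).** *Fix $K\ge2$ and $q_0\in[1/K,1)$. Let $\nu^*(t)$ be the supremum of the equilibrium label noise over all problems satisfying Assumption 3.1 with $L\varepsilon\le t$ and $q\ge q_0$. As $t\to0$,*
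$$
\tfrac12-o(1)\ \le\ \frac{\nu^*(t)}{\sqrt{K(1-q_0)t/\pi}}\ \le\ 1+o(1).
$$
*For $K=2$ the ratio tends to $1$.*

**Corollary 5.3 (Cost of robustness).** *Let $K=2$. Under Assumption 3.1, the smallest adversarial classification error exceeds the Bayes error by at most $\sqrt{L\varepsilon/\pi}+L\varepsilon$. In Example 5.1 with uniform $p$, the gap is at least $\sqrt{L\varepsilon/\pi}-2L\varepsilon$.*

### 5.2 One distribution for all small radii

Example 5.1 is adapted to the radius. The exponent $\frac12$ also occurs when the distribution is fixed first.

**Theorem 5.4.** *Let $K=2$, $\mathcal X=[0,10]$, and $\eta_1(x)=\frac14+Lx$ with $L=\frac1{20}$. There is an input distribution with bounded density such that, for every $\varepsilon\in(0,\frac12)$, every minimizer $f$, every attack $Z$, and every rectification rule $\Phi$,*
$$
\mathbb E\|\Phi(f(Z),Y)-\eta(Z)\|_{\rm TV}\ge L\Big(\frac{\sqrt\varepsilon}{120}-\varepsilon\Big).
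$$
*Its equilibrium label noise is $\Theta(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

The support is a union of five fat Cantor sets. At each radius, one of them splits into isolated blocks of length about $\sqrt\varepsilon$, and the teacher is constant on each block.

## 6 Finite training sets

**The linear guarantee fails.** Let $N_\varepsilon$ be the $\varepsilon$-covering number of $N$ training inputs. Take $K=2$, $\rho=1$ and $\kappa=2$ in Lemma 4.4 of DLS. The lemma then asserts that an $L_\theta$-Lipschitz minimizer of the empirical adversarial risk satisfies
$$
\|f(x)-\eta(x)\|_{\rm TV}\le\sqrt{\frac{2N_\varepsilon}N\log\frac2\delta}+(L_\theta+L)\varepsilon \tag{4}
$$
with probability $1-\delta$, at each of at least half of the training inputs.

**Proposition 6.1.** *Let $n\ge100$, $\mathcal X=[0,1]$, $nX\sim\mathrm{Bin}(n,\frac12)$, $\eta_1(x)=x$, and $\varepsilon=1/(2n)$. Almost surely, as the size $N$ of an i.i.d. sample grows, there are empirical minimizers with $L_\theta\to0$ that converge uniformly to $(\frac12,\frac12)$. For fixed $\delta$, they eventually violate (4) at every training input outside a fixed set of probability at most $3/\sqrt n$.*

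The proof in DLS treats the labels of the perturbed inputs as draws from the true label distribution at those inputs. This step fails because the perturbations depend on the labels.

**A valid replacement.** On the adversarial training examples, a sampling term of the same order remains valid. The radius enters under a square root, and no Lipschitz condition on the classifier is needed.

**Theorem 6.2.** *Let each $\eta_k$ be $L$-Lipschitz. Let $x_1,\dots,x_N$ be covered by $N_\varepsilon$ balls $B(\bar x_j)$ with $\bar x_j\in\mathcal X$, and draw the labels $y_i\sim\eta(x_i)$ independently. If $(f,X')$ is any equilibrium of the empirical distribution, then, averaging also over the labels,*
$$
\mathbb E\|f(X')-\eta(X')\|_{\rm TV}\le\sqrt{\frac{(K-1)N_\varepsilon}{2N}+\frac{3KL\varepsilon}2}+3KL\varepsilon.
$$

## 7 Conclusion and Discussions

For Lipschitz true label distributions, the worst-case label noise at a population equilibrium has order $\sqrt{K(1-q)L\varepsilon}$ as $L\varepsilon\to0$. The leading term comes from the attack's use of the label. The change in the true label distribution along a perturbation contributes only at order $KL\varepsilon$.

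This also clarifies what an ideal self-teacher does. By (E2), temperature $1$ minimizes the population negative log-likelihood on its equilibrium examples, and
$$\mathbb E[\lambda f(X')+(1-\lambda)e_Y\mid X']=\tilde\eta(X')\quad\text{for every }\lambda.$$
On these examples, interpolation reduces the variance of the target and leaves its mean unchanged. By Theorem 5.1, removing the leading bias in general requires information beyond the teacher's output and the label.

## A Proofs

### A.1 Preliminaries

**Proof of Lemma 3.1.** For every classifier and every attack,
$$
R(f)\ge\mathbb E[-\log f_Y(X')]\ge H(Y\mid X'), \tag{5}
$$
where $H$ denotes entropy. Equality holds throughout exactly when (E1) and (E2) hold. Hence a classifier in an equilibrium is a minimizer.

The laws of $(X,Y,X')$, over all attacks, form a convex set. This set is closed and tight, hence weakly compact. Let $\mathcal F$ be the convex set of continuous classifiers bounded away from zero. The middle term of (5) is convex in $f\in\mathcal F$, and affine and continuous in the law. By the minimax theorem (Fan, 1953), the infimum over $\mathcal F$ and the maximum over attacks can be exchanged.

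For fixed $f\in\mathcal F$, the maximum is $R(f)$, by measurable selection on the compact balls. For a fixed attack, the infimum is $H(Y\mid X')$. To see this, approximate $(1-\delta)\tilde\eta+\delta\mathbf 1/K$ in $L^1$ by continuous classifiers with entries at least $\delta/K$, and let $\delta\to0$.

Thus some attack has $H(Y\mid X')=\inf_{\mathcal F}R$, and by (5) this value is $R^*$. Every minimizer attains equality in (5) with this attack.

For existence, take $f^j\in\mathcal F$ with $R(f^j)\to R^*$. The variables $m^j_Y(X)$ are bounded in $L^2$. By Mazur's lemma, suitable convex combinations of tails of this sequence converge almost surely to some $\bar m$. Convexity and Fatou's lemma give $\mathbb E[-\log\bar m]\le R^*$.

Take the same combinations of the $f^j$, and let $f$ be their coordinatewise lower limit. Its entries sum to at most $1$; add any missing mass to class $1$. Then $f_Y\ge\bar m$ on $B(X)$ almost surely, so $R(f)\le R^*$. ∎

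### A.2 Proofs in Section 4

**Proof of Lemma 4.1.** Put $m=m_k(X)$. We have $b\ge m$, with equality when $I=1$ by (E1). Since $a$ and $m$ are functions of $X$, and $\mathbb E[I\mid X]=a$,
$$
\mathbb E[a\phi(a,b)]\le\mathbb E[a\phi(a,m)]=\mathbb E[I\phi(a,m)]=\mathbb E[I\phi(a,b)]. \tag{6}
$$
This is the inequality in (2). The equality holds because, by (E2), $I$ is Bernoulli($b$) given $X'$.

Finally, given $X'$, any two possible values of $X$ are support points within distance $2\varepsilon$. Their values of $\eta_k$ differ by at most $h$. ∎

**Proof of Theorem 4.2.**

*Part 1.* The supremum is at most $\sum_k\eta_k(X)^2/m_k(X)-1$. Using (E1), the Lipschitz condition, and then (E2),
$$
\mathbb E\sum_k\frac{\eta_k(X)^2}{m_k(X)}=\mathbb E\frac{\eta_Y(X)}{f_Y(X')}\le\mathbb E\frac{\eta_Y(X')+L\varepsilon}{f_Y(X')}\le\mathbb E\sum_k\big(\eta_k(X')+L\varepsilon\big)=1+KL\varepsilon.
$$

*Part 2.* Put
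$$V=\mathbb E(a-b)^2,\qquad D=\mathbb E[b(a-b)],\qquad G=\mathbb E[b(1-b)].$$
Lemma 4.1 with $\phi=-b$ gives $D\ge0$. With $\phi=a$, it gives $V+D\le hG$. Since $\mathbb Ea=\mathbb EI=\mathbb Eb$,
$$
G=g_k+V+2D\le g_k+2hG\le g_k+h/2. \tag{7}
$$
This holds for all $h$. Substituting the equality in (7) into $V+D\le hG$ gives
$$(1-h)V+(1-2h)D\le hg_k.$$
For $h\le\frac12$, drop the second term and sum over $k$.

*Part 3.* Let $\phi_\theta(a,b)$ be the integrand, and put $b_\theta=be^\theta/(1-b+be^\theta)$. Then
$$h\frac d{d\theta}\mathbb E\phi_\theta=\mathbb E[(a-b_\theta)\phi_\theta].$$
For $\theta\ge0$, the function $\phi_\theta$ is nonincreasing in $b$. By (6), the right side is at most
$$
\mathbb E[(I-b_\theta)\phi_\theta]=\mathbb E\Big[\frac{b(1-b)}{1-b+be^\theta}\,(\mu_1-e^\theta\mu_0)\Big].
$$
Given $X'$, the variable $a/h$ varies by at most $1$. Hence $\mu_1\le e^\theta\mu_0$, and the derivative is nonpositive.

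For $\theta\le0$, apply (6) to $-\phi_\theta$ and use $\mu_1\ge e^\theta\mu_0$. The derivative is then nonnegative. Thus $\mathbb E\phi_\theta\le\mathbb E\phi_0=1$.

*The tail bound.* Hoeffding's lemma gives $1-b+be^\theta\le e^{\theta b+\theta^2/8}$, so $\mathbb Ee^{\theta(a-b)/h}\le e^{\theta^2/(8h)}$. Apply Markov's inequality with $\theta=\pm4s$, and use $h\le2L\varepsilon$. ∎

Theorem 4.3 needs one more estimate.

**Lemma A.1.** *At an equilibrium, $\mathbb E|a-b|\le\sqrt{2hG/\pi}+h/2$.*

*Proof.* Let $c=\sqrt{2/\pi}$ and
$$
\psi(w)=\operatorname{sign}(w)\Big(1-c\int_0^\infty e^{-|w|s-s^2/2}\,ds\Big).
$$
Then $|\psi|\le1$, and
$$\psi'(w)=c\int_0^\infty se^{-|w|s-s^2/2}\,ds>0.$$
The function $\psi'$ is Lipschitz with constant $c\int_0^\infty s^2e^{-s^2/2}ds=1$. Since $\int_0^\infty(|w|+s)e^{-|w|s-s^2/2}ds=1$, we have
$$
w\psi(w)-\psi'(w)=|w|-c. \tag{8}
$$

Put $\sigma=\sqrt{hb(1-b)}$. For $0<b<1$, let $w=(a-b)/\sigma$ and $\phi(a,b)=\psi(w)$. For $b\in\{0,1\}$, let $\phi(a,b)=\operatorname{sign}(a-b)$. This function is nonincreasing in $b$, because
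$$
\sqrt h\,w=a\sqrt{(1-b)/b}-(1-a)\sqrt{b/(1-b)}.
$$

Condition on $X'$, and suppose $0<b<1$. Then $w$ lies in an interval $J$ of length at most $h/\sigma$. For every $w_0\in J$,
$$
b(1-b)(\mu_1-\mu_0)\le\frac{\sigma^2}h\int_J\psi'\le\frac{\sigma^2}h\Big(\frac h\sigma\psi'(w_0)+\frac{h^2}{2\sigma^2}\Big)=\sigma\psi'(w_0)+\frac h2.
$$
Average over $w_0$ distributed as $w$. By (8), $(a-b)\phi=|a-b|-c\sigma+\sigma\psi'(w)$. Subtracting the two expressions gives
$$
\mathbb E[(a-I)\phi\mid X']\ge\mathbb E\big[|a-b|\,\big|\,X'\big]-c\sigma-h/2.
$$
This also holds when $b\in\{0,1\}$, since then $I=b$.

By (6), the left side has nonpositive expectation. The lemma follows from $\mathbb E\sigma\le\sqrt{hG}$. ∎

**Proof of Theorem 4.3.** For $z\in B(X)$,
$$
\|f(z)-\eta(z)\|_{\rm TV}\le\sum_k\big(\eta_k(X)-m_k(X)\big)_++KL\varepsilon/2.
$$
It therefore suffices to bound
$$
S(f):=\mathbb E\sum_k\big(\eta_k(X)-m_k(X)\big)_+=\mathbb E\Big(1-\frac{m_Y(X)}{\eta_Y(X)}\Big)_+.
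$$

First let $f$ be a minimizer, and choose an equilibrium attack. Put $\zeta(a,b)=(1-b/a)_+$, with $\zeta(0,b)=0$. By (E1), class $k$ contributes
$$\mathbb E[I\zeta]=\mathbb E[b\zeta]+\mathbb E[(I-b)\zeta]$$
to $S(f)$.

We have $b\zeta\le(a-b)_+$, and $\mathbb E(a-b)_+=\frac12\mathbb E|a-b|$ because $\mathbb Ea=\mathbb Eb$. For $b>0$, the function $\zeta(\cdot,b)$ is $1/b$-Lipschitz. Conditioning on $X'$ therefore gives $\mathbb E[(I-b)\zeta]\le h$. By Lemma A.1 and (7),
$$
\mathbb E[I\zeta]\le\sqrt{\frac{hg_k}{2\pi}}+\Big(\frac1{2\sqrt\pi}+\frac14+1\Big)h\le\sqrt{\frac{hg_k}{2\pi}}+\frac72L\varepsilon.
$$
Summing over $k$ gives $S(f)\le\Lambda+\frac72KL\varepsilon$. This proves the theorem for minimizers, and the bound on $\nu$ follows from (E2).

Now let $f$ be arbitrary, and let $(f^*,X')$ be an equilibrium. Put $r=m_Y(X)/m_Y^*(X)$, where $m^*$ belongs to $f^*$. The denominator is positive almost surely, since $R^*\le\log K$. Then
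$$
\mathbb Er\le\mathbb E\frac{f_Y(X')}{f_Y^*(X')}\le1,\qquad\mathbb E[-\log r]=R(f)-R^*.
$$
Complete $r\,dP$ to a probability measure by adding an atom outside the sample space. Pinsker's inequality gives
$$\mathbb E(1-r)_+\le\sqrt{(R(f)-R^*)/2}.$$
Since $(1-st)_+\le(1-s)_++(1-t)_+$ for $s,t\ge0$, we have $S(f)\le S(f^*)+\mathbb E(1-r)_+$. ∎

### A.3 Proofs in Section 5

**Lemma A.2 (Erasing the label).** *Let $A$ be a closed subset of the support of $X$, with positive probability and at distance greater than $2\varepsilon$ from the rest of the support. Put $p_k=P(Y=k\mid X\in A)$. Suppose that, given $X\in A$, some attack $Z$ is independent of $Y$.*

*Then every minimizer has $m_Y(X)=p_Y$ almost surely on $\{X\in A\}$. In particular, $f\equiv p$ on $B(x)$ for almost every $x\in A$ at which all $\eta_k(x)$ are positive.*

*Proof.* Put $r=m_Y(X)/p_Y$. Replacing $f$ by $p$ on $\bigcup_{x\in A}B(x)$ does not change the loss at other support points. Minimality therefore gives $\mathbb E[\log r\mid X\in A]\ge0$. Independence gives
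$$\mathbb E[r\mid X\in A]\le\mathbb E[f_Y(Z)/p_Y\mid X\in A]\le1.$$
Since $\log r\le r-1$, with equality only at $1$, we obtain $r=1$.

Where all classes have positive probability, it follows that $f_k\ge p_k$ on $B(x)$ for every $k$. Both vectors sum to $1$, so $f=p$ there. ∎

We also use the mean central limit theorem of Goldstein (2010). It states that a sum of independent centered variables $\xi_i$ with total variance $\sigma^2$ is within $1$-Wasserstein distance $\sigma^{-2}\sum_i\mathbb E|\xi_i|^3$ of $\mathcal N(0,\sigma^2)$. For a binomial variable $T$, this distance is at most $1$. Hence
$$
\inf_{s\in\mathbb R}\mathbb E|T-s|\ge\sqrt{2\operatorname{Var}(T)/\pi}-1. \tag{9}
$$

**Proof of Theorem 5.1.** Write $\|\cdot\|_*$ for the dual norm. Each $\eta_k$ is Lipschitz with constant $L=\|u_1\|_*/(\alpha n)$. Since
$$\varepsilon\|u_1\|_*=\langle u_1,v_1\rangle=\alpha(1-1/K),$$
we have $L\varepsilon=(1-1/K)/n$.

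On the support, $\eta_k$ takes values in $n^{-1}\mathbb Z$. As $1/n\le2L\varepsilon<2/n$, we may take $h=1/n$. A direct computation gives $g_k=(1-1/n)p_k(1-p_k)$.

Let $M=W-e_Y$. This vector is multinomial with parameters $(n-1,p)$ and is independent of $Y$. The point $X-v_Y=\alpha M+\beta\mathbf 1$ lies in $\mathcal X$, because its true label distribution is $(M+\mathbf 1/K)/n$. It is thus an attack independent of $Y$.

Lemma A.2, applied to the whole support, gives $m_Y(X)=p_Y$. It also shows that, for any attack $Z$, we have $f(Z)=p$ unless some $W_k=0$. That event has probability at most $\sum_k(1-p_k)^n$.

If $(f,Z)$ is an equilibrium, there is no exceptional event. Indeed, $f_Y(Z)=p_Y$ by (E1). By (E2), every positive coordinate $f_k(Z)$ then equals $p_k$. All entries of $p$ are positive and both vectors sum to $1$, so $f(Z)=p$ almost surely.

*Part 1.* The multinomial distribution satisfies
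$$
\mathbb E\chi^2(W/n\,\|\,p)=\frac{K-1}n,\qquad\mathbb E\|W/n-p\|_2^2=\frac{1-\|p\|_2^2}n,\qquad\mathbb Ee^{\theta W_k}=(1-p_k+p_ke^\theta)^n.
$$
The first value is $KL\varepsilon$, and the second is $h(1-q)/(1-h)$. Since $f(Z)=p$ and $Z\in B(X)$, all three bounds are attained.

*Part 2.* Condition on $Y$, and apply (9) to $M_k$, whose variance is $ng_k$. This gives
$$
\mathbb E\|\Phi(p,Y)-\eta(X)\|_{\rm TV}\ge\frac1{2n}\sum_k\Big(\sqrt{2ng_k/\pi}-1\Big)=\Lambda-\frac{Kh}2\ge\Lambda-KL\varepsilon.
$$
Replacing $\eta(X)$ by $\eta(Z)$ costs at most $KL\varepsilon/2$. Replacing $p$ by $f(Z)$ costs at most $P(f(Z)\ne p)$. This proves (3).

*Part 3.* At equilibrium, the last cost is zero. The conditional mean of $\Phi(f(Z),Y)$ given $Z$ is the constant $\sum_kp_k\Phi(p,k)$, which is itself a rectification rule. Finally, the rule $\Phi(v,y)=v$ gives the bound on $\nu(Z)$. ∎

**Proof of Corollary 5.2.** The upper bound follows from Theorem 4.3 and (1).

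For the lower bound, use Example 5.1 with $n=\lceil(1-1/K)/t\rceil$ and
$$p=\Big(1-s,\frac s{K-1},\dots,\frac s{K-1}\Big),$$
where $s\in(0,1-1/K]$ is chosen so that $\|p\|_2^2=q_0$. Then $L\varepsilon\le t$, $q\ge q_0$, and $h\sim tK/(K-1)$. Moreover,
$$
\Big(\sum_k\sqrt{p_k(1-p_k)}\Big)^2=\Big(\sqrt{s(1-s)}+\sqrt{s(K-1-s)}\Big)^2\ge s(K-2s).
$$
Since $K^2\ge4(K-1)$,
$$
s(K-2s)\ge s\Big(K-\frac{K^2s}{2(K-1)}\Big)=\frac K2(1-q_0).
$$
Thus $\Lambda\ge(\frac12-o(1))\sqrt{K(1-q_0)t/\pi}$.

For $K=2$, we have $h=2L\varepsilon$ and $g_1=g_2$, so (1) is an equality. Part 3 of Theorem 5.1 completes the proof in both cases. ∎

**Proof of Corollary 5.3.** Take an equilibrium, and predict class $1$ where $f_1\ge\frac12$. By (E1), this rule errs somewhere in $B(X)$ exactly when it errs at $X'$. By (E2), its adversarial error is $\mathbb E\min(b,1-b)$.

The Bayes error is $\mathbb E\min(a,1-a)$, so the gap is at most $\mathbb E|a-b|$. Apply Lemma A.1 with $G\le\frac14$ and $h\le2L\varepsilon$.

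In the example, some attack is independent of the uniform label, so every classifier has adversarial error at least $\frac12$. The Bayes error is $\frac12-\mathbb E|W_1/n-\frac12|$. Apply (9), with $1/n=2L\varepsilon$. ∎

**Proof of Theorem 5.4.** Let $C\subset[0,1]$ be the Smith–Volterra–Cantor set. At step $j\ge1$ of its construction, an open middle interval of length $4^{-j}$ is removed from each remaining interval. After step $j$, each remaining interval contains a part of $C$ of measure $2^{-j-1}$, and gaps of total length $4^{-j}/2$.

For $i=0,\dots,4$, put $\rho_i=(3/4)^i$ and $C_i=2i+\rho_iC$. Let $X$ follow the equal mixture of the uniform distributions on these five sets.

*Step 1: isolate the blocks.* Since $(3/4)^5<1/4$, there are $j\ge0$ and $i\in\{0,\dots,4\}$ such that $\gamma=\rho_i4^{-j}$ satisfies
$$\tfrac34\gamma\le2\varepsilon<\gamma.$$
Let $A$ be any of the $2^j$ blocks of $C_i$ after step $j$. Its distance from the rest of the support is at least $\gamma>2\varepsilon$. Its measure $\omega=\rho_i2^{-j-1}$ satisfies $\omega^2=\rho_i\gamma/4$, so
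$$\varepsilon/9\le\omega^2\le\gamma/4.$$
Its convex hull has length $\omega+\gamma/2\le2\omega$. Every interval of length $2\varepsilon$ in the hull meets $A$ in measure at least $\gamma/4\ge\omega^2$.

*Step 2: erase the label.* Condition on $X\in A$. Let $p_1=\mathbb E\eta_1(X)\in[\frac14,\frac34]$, and let $F_y$ be the distribution function of $X$ given $Y=y$. Then
$$
|F_1(x)-F_2(x)|=\frac{\big|\mathbb E[(\eta_1(X)-p_1)\mathbf 1\{X\le x\}]\big|}{p_1(1-p_1)}\le\frac{16}3\cdot\frac12\,\mathbb E|\eta_1(X)-p_1|\le\frac{8L\omega}3<\frac\omega3.
$$
Both class-conditional densities are at least $1/(3\omega)$ on $A$. Hence each $F_y$ increases by at least $\omega/3$ across any interval of length $2\varepsilon$ in the hull. It follows that
$$F_1(x)\le F_2(x+2\varepsilon)\quad\text{and}\quad F_2(x)\le F_1(x+2\varepsilon)$$
for all $x$. These inequalities are trivial when $[x,x+2\varepsilon]$ leaves the hull. The two quantile functions therefore differ by at most $2\varepsilon$.

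The variable $U=F_Y(X)$ is uniform and independent of $Y$, and $X=F_Y^{-1}(U)$ almost surely. Thus $\frac12(F_1^{-1}(U)+F_2^{-1}(U))$ is an attack independent of $Y$. By Lemma A.2, $f(Z)=(p_1,1-p_1)$ almost surely on $\{X\in A\}$, for every attack $Z$.

*Step 3: bound the error.* On this block, the rectified probability of class $1$ is a number $c_Y$ that depends only on $Y$. A variable with density at most $1/\omega$ has mean distance at least $\omega/4$ from every point. Hence
$$
\mathbb E|c_Y-\eta_1(X)|=\sum_{y=1}^2\mathbb E\big[\eta_y(X)\,|c_y-\eta_1(X)|\big]\ge\frac{L\omega}8\ge\frac{L\sqrt\varepsilon}{24}.
$$
The blocks of $C_i$ have total probability $\frac15$, and replacing $\eta(X)$ by $\eta(Z)$ costs at most $L\varepsilon$. This proves the inequality.

The order of the label noise follows by taking $\Phi(v,y)=v$ and using Theorem 4.3. ∎

### A.4 Proofs in Section 6

**Proof of Proposition 6.1.** Represent $nX$ as the number of $n$ fair votes cast for class $1$, with $Y$ the first vote. Moving class $1$ left by $\varepsilon$ and class $2$ right by $\varepsilon$ gives an attack independent of $Y$. Every classifier therefore satisfies $\mathbb E[2m_Y(X)]\le1$ under the population law.

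Take any sequence of empirical minimizers. Their empirical risks are at most $\log2$, and the frequencies of the finitely many atoms $(x,y)$ converge almost surely. Every limit point of the vectors $(m_y(x))$ thus satisfies
$$\mathbb E\log(2m_Y(X))\ge0\quad\text{and}\quad\mathbb E[2m_Y(X)]\le1.$$
As in Lemma A.2, all its entries equal $\frac12$.

Each midpoint $z_i=(i+\frac12)/n$, for $0\le i<n$, lies in the ball of an atom that carries both labels. Hence $f(z_i)\to(\frac12,\frac12)$.

Replace $f$ by its linear interpolation at these midpoints, extended constantly to the ends of $[0,1]$. On each ball, the minimum of each new coordinate is attained at a midpoint in that ball. The empirical risk therefore does not increase. The new minimizers converge uniformly to $(\frac12,\frac12)$, and their Lipschitz constants tend to $0$.

Here $N_\varepsilon\le n+1$. Also $L\le2$, whether $\eta$ is measured coordinatewise or in $\ell_1$. The right side of (4) thus has upper limit at most $1/n$, while the left side tends to $|x-\frac12|$. At most three atoms have $|x-\frac12|\le1/n$, and each has probability at most $1/\sqrt n$. ∎

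**Proof of Theorem 6.2.** Partition the indices into at most $N_\varepsilon$ nonempty sets $S_j$, with $x_i\in B(\bar x_j)$ for $i\in S_j$. Let $\bar y_j$ and $\bar\eta_j$ be the averages of $e_{y_i}$ and $\eta(x_i)$ over $S_j$.

Fix the labels for now, and write $\hat R$ for the empirical adversarial risk. Moving each input to its center gives
$$
\hat R(f)\ge\sum_j\frac{|S_j|}NH(\bar y_j).
$$

Put $t=L\varepsilon$ and $u=(\eta+3t\mathbf 1)/(1+3Kt)$. If $i\in S_j$ and $z\in B(x_i)$, then $z$ is within $3\varepsilon$ of every input indexed by $S_j$. Hence $u(z)\ge\bar\eta_j/(1+3Kt)$ coordinatewise. By (E1) and (E2),
$$
\mathbb E\,\mathrm{KL}\big(f(X')\,\|\,u(X')\big)=\mathbb E[-\log u_Y(X')]-\hat R(f)\le3Kt+\sum_j\frac{|S_j|}N\mathrm{KL}(\bar y_j\|\bar\eta_j).
$$

Now average over the labels. Independence and concavity give
$$\operatorname{Var}(\bar y_{jk})\le\bar\eta_{jk}(1-\bar\eta_{jk})/|S_j|.$$
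Since $\mathrm{KL}\le\chi^2$, the last sum has expectation at most $(K-1)N_\varepsilon/N$. The theorem follows from Pinsker's inequality, Jensen's inequality, and $\|u-\eta\|_{\rm TV}\le3Kt$. ∎

## B Limitations

The lower bounds are worst-case statements, and a particular dataset may have much less label noise. The constant in $\Lambda$ is optimal for every $K$. For $K\ge3$, however, the leading constant expressed through $L\varepsilon$ and $q$ alone is determined only within a factor of two.

The label noise bounds concern equilibria over unrestricted classifiers. Theorem 4.3 applies to a trained network through its excess adversarial risk, which we do not estimate. Our results do not contradict the empirical gains from self-distillation reported by DLS.
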